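\documentclass{amsart}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathscr{L}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Di}{\mathbb{D}_{i}}
\newcommand{\DT}{\mathbb{D}_{T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\unco}{\mathrm{unco}}
\newcommand{\co}{\mathrm{co}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
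\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Controller-stopper problems with controlled jumps]{A short analysis of the stochastic Perron envelopes in controller-stopper problems with controlled jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Bayraktar and Li [Applied Mathematics and Optimization, 2019] studied the zero-sum and the cooperative controller-stopper game for a jump diffusion with controlled drift, volatility and jumps. Their main theorems say that two envelopes of the value function are viscosity semi-solutions of an obstacle problem. We give a short, self-contained proof for the same envelopes under the same hypotheses: a bounded continuous reward, finite jump intensity, Lipschitz coefficients of linear growth, and possibly unbounded controls. In both games, the interior and the terminal inequalities are read off from a single comparison of the envelopes with smooth functions. As in the original, a comparison principle is assumed in order to identify the value function. Two points in the cooperative case are false as printed, and we prove them in corrected form. The terminal sub-solution property holds at $T$ but can fail at $T-$, and a maximum in the equation of the corollaries has to be a minimum.
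\end{abstract}

\maketitle

\section{Introduction}

In a controller-stopper game one player steers a process and the other decides when to collect a reward from it. The zero-sum version goes back to \cite{MS} in discrete time and to \cite{KS} for linear diffusions. Control of the drift in several dimensions was treated in \cite{KZ08}, and control of a degenerate volatility in \cite{BH}, by weak dynamic programming. Representations by backward equations were given in \cite{CCP} and, for continuous path-dependent dynamics with a compact control set, in \cite{Per}. For the cooperative version we refer to \cite{Kry,KZ06}, and to \cite{Pham,DQS} for jump diffusions with a compact control set. Bayraktar and Li \cite{BL} treated both versions with controlled jumps and unbounded controls. Their main results, Theorems 4.1 and 6.1 of \cite{BL} and the corollaries of these theorems, place the value function between a viscosity super-solution $u^-$ and a viscosity sub-solution $u^+$ of a Hamilton-Jacobi-Bellman (HJB) obstacle problem.

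The proof in \cite{BL} first analyzes two general stochastic target problems with a stopper. This calls for relaxed semi-limits of constrained Hamiltonians, Lipschitz selections of controls, a boundary operator, and monotone approximations of the envelopes. Each inequality has its own local construction, in most cases adapted from \cite{BLtarget}. The target equations are then converted into the HJB equations by means of \cite[Proposition 3.3]{BD}.

In this paper we keep the envelopes of \cite{BL} and use none of these tools. We prove one statement, Proposition \ref{prop:key}: a smooth function that tends to $+\infty$ at infinity, is a classical super-solution on an open set, and exceeds $u^+$ outside that set, dominates $u^+$ everywhere; and symmetrically for $u^-$. Three observations keep the argument short.
\begin{enumerate}
\item The reward is itself a stochastic sub-solution, and a constant is a stochastic super-solution. This settles the non-emptiness of the two classes, the obstacle inequality, and the lower terminal inequality.
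\item We paste a smooth function $\psi$ to a stochastic super-solution $w$ globally, as $w\wedge\psi$, and stop the state when it leaves $\{\psi<w\}$ rather than a ball. Wherever a jump lands outside this set, the pasted function equals $w$. The set may meet the terminal time, so the boundary needs no pasting argument of its own.
\item The martingale in It\^o's formula for $\psi$ is already an admissible hedge. Hence no target equation has to be derived.
\end{enumerate}

The method is the stochastic Perron method of Bayraktar and S\^irbu \cite{BS,BSobstacle}, which is modelled on the Perron method of Ishii \cite{Ishii}. Pasting a test function to a semi-solution and switching controls at an exit time is their idea, and comparison with smooth functions is a familiar way of expressing the viscosity property. The classes of semi-solutions come from \cite{BL,BLtarget}, and the short embedding argument in Lemma \ref{lem:basic}(3) comes from \cite{BD,BL}. Our contribution is the reduction to Proposition \ref{prop:key}, together with the example in the Appendix. From the literature we use only standard stochastic calculus, including the Snell envelope and the Doob-Meyer decomposition. We do not reprove the auxiliary theorems of \cite{BL} on general target problems.

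The zero-sum results are obtained as stated in \cite{BL}. So are the cooperative ones, apart from two corrections that cannot be avoided. First, \cite[Theorem 6.1]{BL} asserts a terminal sub-solution property for the upper limit $u^+(T-,\cdot)$. This is false in the stated generality. We prove the property for the larger function $u^+(T,\cdot)$, which is enough to identify the face-lift, and we recover the printed assertion when the control set is bounded or the hypotheses of Corollary \ref{cor:lift} hold. Second, the inner maximum in the equation of \cite[Corollaries 6.1 and 6.2]{BL} must be a minimum; see Remark \ref{rem:min}.

The plan is the following. Section \ref{sec:setup} describes the games and the envelopes. Section \ref{sec:analysis} contains the comparison with smooth functions. The main results, Theorems \ref{thm:unco} and \ref{thm:co} and their corollaries, are deduced from it in Sections \ref{sec:unco} and \ref{sec:co}. The Appendix gives the counterexample at $T-$ and is not used in the proofs.

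\medskip
\noindent\textbf{Notation.} We write $\D=[0,T]\times\R^d$, $\Di=[0,T[\,\times\R^d$ and $\DT=\{T\}\times\R^d$. A point of $\D$ is denoted by $z=(t,x)$, and functions of $x$ are also regarded as functions on $\D$. Open sets and open balls $B_r(z)$ are taken relative to $\D$. USC and LSC mean upper and lower semi-continuous. Relations between random variables or events hold almost surely. Results of \cite{BL,BLtarget} are numbered as in the arXiv versions.

\section{Setting up the Controller-Stopper Problems}\label{sec:setup}

Let $W$ be a $d$-dimensional Brownian motion, let $E\subset\R$ be a Borel set, and let $\lambda_1,\dots,\lambda_I$ be $E$-marked point processes with deterministic intensities $m_i(de)ds$, that is, Poisson random measures. All of these are independent. Let $\mathbb{F}^t=(\Fc^t_s)_{t\le s\le T}$ be the augmented filtration of their increments after time $t$. The $\mathbb F^t$-stopping times with values in $[t,T]$ form the set $\Tc_t$, and those with values in $[\tau,T]$ form $\Tc_\tau$. Given a non-empty $U\subset\R^d$, let $\Uc^t$ be the set of $U$-valued $\mathbb F^t$-predictable processes $\nu$ with $\E\int_t^T|\nu_s|^2ds<\infty$. The state $X=X^\nu_{t,x}$ solves
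\[
dX_s=\mu(s,X_s,\nu_s)\,ds+\sigma(s,X_s,\nu_s)\,dW_s+\sum_{i=1}^I\int_E\beta_i(s,X_{s-},\nu_s,e)\,\lambda_i(ds,de),\qquad X_t=x.
\]
The next assumption is implied by the hypotheses of \cite[Theorems 4.1 and 6.1]{BL} and is in force throughout. It ensures that the equation has a unique strong solution.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item The measures $m_i$ are finite.
\item The coefficients $\mu,\sigma,\beta_i$ are Borel, continuous in $(t,x,a)\in\D\times U$, Lipschitz in $x$ uniformly in the other variables, and bounded in norm by $L(1+|x|+|a|)$ for some constant $L$.
\item The reward $g:\R^d\to\R$ is continuous and $M:=\|g\|_\infty<\infty$.
\end{enumerate}
\end{assumption}

\subsection{The value functions and the HJB operators}
The zero-sum and the cooperative game have the value functions
\[
\bu_{\unco}(t,x):=\inf_{\nu\in\Uc^t}\sup_{\rho\in\Tc_t}\E[g(X_\rho)],\qquad
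\bu_{\co}(t,x):=\sup_{\nu\in\Uc^t}\sup_{\rho\in\Tc_t}\E[g(X_\rho)].
\]
For $a\in U$ and $(t,x,p,A,\vp)\in\D\times\R^d\times\R^{d\times d}\times C(\D)$, put
\[
\mathbf L^a:=\mu^\top(t,x,a)p+\tfrac12\mathrm{Tr}[\sigma\sigma^\top(t,x,a)A]+\sum_{i=1}^I\int_E\big(\vp(t,x+\beta_i(t,x,a,e))-\vp(t,x)\big)m_i(de),
\]
and define $\bH:=\sup_{a\in U}(-\mathbf L^a)$ and $\bF:=\inf_{a\in U}(-\mathbf L^a)$. We give $C(\D)$ the topology of uniform convergence on compact sets. Then $\bH^*$ denotes the USC envelope of $\bH$, and $\bF_*$ the LSC envelope of $\bF$. Each $\mathbf L^a$ is continuous, by dominated convergence. For $\vp\in C^{1,2}(\D)$ we abbreviate $\bH(z,D\vp(z),D^2\vp(z),\vp)$ to $\bH\vp(z)$, and likewise for the other operators. With $\Lc^a\vp:=\partial_t\vp+\mathbf L^a\vp$, we have
\begin{equation}\label{eq:HF}
-\partial_t\vp+\bH\vp=\sup_{a\in U}(-\Lc^a\vp),\qquad -\partial_t\vp+\bF\vp=\inf_{a\in U}(-\Lc^a\vp).
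\end{equation}

Viscosity sub-solutions (resp.\ super-solutions) on $\Di$ are tested by functions $\vp\in C^{1,2}(\D)$ that lie above (resp.\ below) them on $\Di$ and touch them at a point $z_0\in\Di$. Equations on $\R^d$ are tested in the same way by functions in $C^2(\R^d)$, with the operators evaluated at time $T$. We say that \emph{comparison holds} for an equation on $\Di$ if a bounded USC sub-solution lies below a bounded LSC super-solution on $\D$ whenever it does so on $\DT$. For an equation on $\R^d$ the meaning is the same, without the boundary condition.

\begin{remark}\label{rem:time}
Adding a function of $t$ alone to $\vp$ changes none of $\bH\vp$, $\bH^*\vp$, $\bF\vp$, $\bF_*\vp$. When a bounded function is tested at $z_0=(t_0,x_0)\in\Di$, we may therefore add $\pm k(t-t_0)^2$ with $k$ large and assume that $\vp$ lies above (resp.\ below) it on all of $\D$.
\end{remark}

\subsection{Stochastic semi-solutions}
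A \emph{play} from $(t,x)\in\D$ consists of a control $\nu\in\Uc^t$ and a square-integrable c\`adl\`ag $\mathbb F^t$-martingale $Y$ on $[t,T]$. For each $\tau\in\Tc_t$, the jump $\Delta Y_\tau$ is required to be bounded below in the zero-sum game and bounded above in the cooperative game. Note that $Y_t$ is a constant. Along a play we write $f_s:=f(s,X_s)$ for a function $f$ on $\D$; in particular $g_s=g(X_s)$.

A \emph{continuation} of a play after $\tau\in\Tc_t$ is a play from the same point that agrees with it on $[t,\tau]$. Following one continuation on an event of $\Fc^t_\tau$ and another on its complement gives a continuation. By pathwise uniqueness, the state processes combine in the same way.

\begin{definition}[Stochastic super-solutions]\label{def:super}
A continuous function $w:\D\to\R$ of polynomial growth with $w\ge g$ on $\D$ belongs to
\begin{enumerate}
\item $\bU^+_{\unco}$ if, for every play and $\tau\in\Tc_t$, there is a continuation after $\tau$ such that $Y_\rho\ge w_\rho$ on $\{Y_\tau\ge w_\tau\}$ for all $\rho\in\Tc_\tau$;
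\item $\bU^+_{\co}$ if, for every play, $\tau\in\Tc_t$, $\rho\in\Tc_\tau$ and non-null $B\in\Fc^t_\tau$ contained in $\{Y_\tau>w_\tau\}$, the event $B\cap\{Y_\rho>w_\rho\}$ is non-null.
\end{enumerate}
\end{definition}

\begin{definition}[Stochastic sub-solutions]\label{def:sub}
A continuous function $w:\D\to\R$ of polynomial growth with $w\le g$ on $\DT$ belongs to
\begin{enumerate}
\item $\bU^-_{\unco}$ if, for every play, $\tau\in\Tc_t$ and non-null $B\in\Fc^t_\tau$ contained in $\{Y_\tau<w_\tau\}$, there is $\rho\in\Tc_\tau$ such that $B\cap\{Y_\rho<g_\rho\}$ is non-null;
\item $\bU^-_{\co}$ if, for every play and $\tau\in\Tc_t$, there are a continuation after $\tau$ and $\rho\in\Tc_\tau$ such that $Y_\rho\le g_\rho$ on $\{Y_\tau\le w_\tau\}$.
\end{enumerate}
\end{definition}

We omit the subscript when a statement concerns both games. The envelopes and their limits at the terminal time are
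\[
u^+:=\inf_{w\in\bU^+}w,\quad u^-:=\sup_{w\in\bU^-}w,\quad
u^+(T-,x):=\limsup_{\Di\ni z\to(T,x)}u^+(z),\quad u^-(T-,x):=\liminf_{\Di\ni z\to(T,x)}u^-(z).
\]
Thus $u^+$ is USC and $u^-$ is LSC. The values of the associated target problems are
\[
u_{\unco}(t,x):=\inf\{Y_t: Y_\rho\ge g_\rho\text{ for all }\rho\in\Tc_t\},\qquad
u_{\co}(t,x):=\sup\{Y_t: Y_\rho\le g_\rho\text{ for some }\rho\in\Tc_t\},
\]
where the extrema run over the plays from $(t,x)$.

\begin{remark}
These are the objects of \cite[Sections 4 and 6]{BL}. There $Y$ is written as a constant plus stochastic integrals against $W$ and the compensated $\lambda_i$, with square-integrable integrands that are part of the control. By martingale representation \cite[Theorem 14.5.7]{CE}, such processes are exactly the square-integrable martingales. Our conditions on $\Delta Y$ are (2.4) and (2.5) of \cite{BL}. Our continuations are the concatenations of \cite{BL}, with the switch made on $]\tau,T]$ as predictability requires.
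\end{remark}

\section{Analysis of $u^+$ and $u^-$}\label{sec:analysis}

We first collect the elementary properties of the two classes.

\begin{lemma}\label{lem:basic}
Under Assumption \ref{ass}, the following hold in both games.
\begin{enumerate}
\item The constant $M$ belongs to $\bU^+$, and $g$ belongs to $\bU^-$.
\item $\bU^+$ is stable under finite minima, and $\bU^-$ under finite maxima.
\item $g\le u^-\le u=\bu\le u^+\le M$ on $\D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $g$, take $\rho=\tau$. For $M\in\bU^+_{\unco}$, keep $Y$ constant after $\tau$. For $M\in\bU^+_{\co}$, note that $\E[\mathbf 1_B(Y_\rho-M)]=\E[\mathbf 1_B(Y_\tau-M)]>0$.

(2) Split $\Omega$ into two events of $\Fc^t_\tau$ according to which of two given functions attains the minimum (resp.\ maximum) at $(\tau,X_\tau)$. For $\bU^+_{\unco}$ and $\bU^-_{\co}$, use on each event the continuation provided by that function, and for $\bU^-_{\co}$ also its stopping time. For the other two classes, one of the events meets $B$ in a non-null set; apply the property of the corresponding function to this set.

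(3) Taking expectations gives $u_{\unco}\ge\bu_{\unco}$ and $u_{\co}\le\bu_{\co}$. Conversely, fix $\nu\in\Uc^t$. The Snell envelope $S$ of $g(X)$ is a c\`adl\`ag super-martingale with $g(X)\le S\le M$ and $S_t=\sup_\rho\E[g_\rho]$. Write its Doob-Meyer decomposition as $S=Y-C$, with $C$ non-decreasing and $C_t=0$. The martingale $Y$ is square-integrable because $S$ is bounded. Moreover $\Delta Y\ge\Delta S\ge-2M$, $Y\ge g(X)$ and $Y_t=S_t$. Hence $u_{\unco}\le\bu_{\unco}$. The bounded martingales $Y=\E[g_\rho\,|\,\Fc^t_\cdot]$ show that $u_{\co}\ge\bu_{\co}$.

Now use Definitions \ref{def:super} and \ref{def:sub} with $\tau=t$ and $B=\Omega$. A function $w$ in $\bU^+_{\unco}$ or $\bU^-_{\co}$ provides a play with $Y_t=w(t,x)$ that meets the constraint defining $u(t,x)$. A function $w$ in $\bU^-_{\unco}$ (resp.\ $\bU^+_{\co}$) shows that no play with $Y_t<w(t,x)$ (resp.\ $Y_t>w(t,x)$) meets it. So $u^-\le u\le u^+$, and the outer bounds follow from (1).
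\end{proof}

\begin{proposition}[Comparison with smooth functions]\label{prop:key}
Let Assumption \ref{ass} hold, let $\psi\in C^{1,2}(\D)$, and let $V\subset\D$ be open.
\begin{enumerate}
\item[$(+)$] Suppose that $\psi(z)\to+\infty$ as $|z|\to\infty$, that $\psi>u^+$ outside $V$, and that $\psi\ge g$ on $V$. Suppose also that $\Lc^a\psi\le0$ on $V$, for one fixed $a\in U$ in the zero-sum game and for all $a\in U$ in the cooperative game. Then $\psi\ge u^+$ on $\D$.
\item[$(-)$] Suppose that $\psi(z)\to-\infty$ as $|z|\to\infty$, that $\psi<u^-$ outside $V$, and that $V\subset\Di$. Suppose also that $\Lc^a\psi\ge0$ on $V$, for all $a\in U$ in the zero-sum game and for one fixed $a\in U$ in the cooperative game. Then $\psi\le u^-$ on $\D$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1 (Pasting).} In case $(+)$, the compact set $\{\psi\le M\}\setminus V$ is covered by the open sets $\{w<\psi\}$, $w\in\bU^+$. Choose a finite subcover, and let $w$ be the minimum of $M$ and the chosen functions. In case $(-)$, cover $\{\psi\ge-M\}\setminus V$ by the sets $\{w>\psi\}$, $w\in\bU^-$, and take the maximum of $g$ and the chosen functions. By Lemma \ref{lem:basic}, $w\in\bU^\pm$ and $|w|\le M$. Put
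\[
v:=w\wedge\psi\ \text{ in case }(+),\qquad v:=w\vee\psi\ \text{ in case }(-),\qquad O:=\{v\ne w\}.
\]
Then $O$ is an open subset of $V$, and $v=\psi$ on $O$. The function $v$ is bounded and continuous, with $v\ge g$ on $\D$ in case $(+)$ and $v=w\le g$ on $\DT$ in case $(-)$. It suffices to show that $v\in\bU^\pm$, since then $u^+\le v\le\psi$, respectively $u^-\ge v\ge\psi$.

For this purpose we may truncate $\psi$. Let $\chi$ be smooth, with $\chi(r)=r$ for $r\le M$, with $M\le\chi(r)\le r$ for $r\ge M$, and constant for large $r$. Replace $\psi$ by $\pm\chi(\pm\psi)$. This changes neither $v$, nor $O$, nor $\psi$ on $O$, and it does not increase $\pm\psi$ elsewhere. So the assumed inequalities $\pm\Lc^a\psi\le0$ persist on $O$, and $\psi$ is now constant outside a compact set.

\textbf{Step 2 (It\^o's formula).} Along any play, the process
\[
N_s:=\psi_s-\int_t^s\Lc^{\nu_r}\psi(r,X_r)\,dr
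\]
is a square-integrable martingale with bounded jumps. Indeed, its Brownian integrand is bounded by a multiple of $1+|\nu|$, and its jump integrands are bounded. Given $\tau\in\Tc_t$, let
\[
\theta:=\inf\{s\ge\tau:(s,X_s)\notin O\}\wedge T.
\]
Since $X$ is right-continuous and $O$ is open, $v_\theta=w_\theta$ on $\{\theta<T\}$. In case $(-)$ this also holds on $\{\theta=T\}$, because $O\subset\Di$. Suppose that on $]\tau,T]$ the control takes only values $a$ for which $\pm\Lc^a\psi\le0$ was assumed. Then
\begin{equation}\label{eq:key}
\pm(v_s-v_\tau)\le\pm(\psi_s-\psi_\tau)\le\pm(N_s-N_\tau),\qquad\tau\le s\le\theta.
\end{equation}
This is trivial if $\theta=\tau$. Otherwise the first inequality follows from $v_\tau=\psi_\tau$ and $\pm v\le\pm\psi$, and the second from the sign of $\Lc^a\psi$ on $O$.

\textbf{Step 3 (One control: $\bU^+_{\unco}$ and $\bU^-_{\co}$).} Continue the given play after $\tau$ with $\nu=a$ and $Y=Y_\tau+N-N_\tau$. After the resulting time $\theta$, switch to the continuation provided by $w$.

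In case $(+)$, work on $\{Y_\tau\ge v_\tau\}$ and let $\rho\in\Tc_\tau$. By \eqref{eq:key}, $Y_s\ge v_s$ on $[\tau,\theta]$. In particular $Y_\rho\ge v_\rho$ on $\{\rho\le\theta\}$. On $\{\rho>\theta\}$ we have $Y_\theta\ge v_\theta=w_\theta$, so the property of $w$, applied to $\rho\vee\theta$, gives $Y_\rho\ge w_\rho\ge v_\rho$.

In case $(-)$, \eqref{eq:key} gives $Y_\theta\le v_\theta=w_\theta$ on $\{Y_\tau\le v_\tau\}$. Hence $Y_\rho\le g_\rho$ on this event, for the stopping time $\rho\in\Tc_\theta$ provided by $w$.

\textbf{Step 4 (All controls: $\bU^-_{\unco}$ and $\bU^+_{\co}$).} Now \eqref{eq:key} holds along the given play. In case $(-)$, let $B\in\Fc^t_\tau$ be a non-null subset of $\{Y_\tau<v_\tau\}$. Since $Y$ and $N$ are martingales,
\[
\E[\mathbf 1_B(Y_\theta-w_\theta)]=\E[\mathbf 1_B(Y_\theta-v_\theta)]\le\E[\mathbf 1_B(Y_\tau-v_\tau)]<0.
\]
So $B\cap\{Y_\theta<w_\theta\}$ is non-null. The property of $w$, applied to this event at time $\theta$, gives the required $\rho$.

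In case $(+)$, let $B\in\Fc^t_\tau$ be a non-null subset of $\{Y_\tau>v_\tau\}$, let $\rho\in\Tc_\tau$, and put $\zeta:=\theta\wedge\rho$. In the same way $\E[\mathbf 1_B(Y_\zeta-v_\zeta)]>0$, so $B':=B\cap\{Y_\zeta>v_\zeta\}\in\Fc^t_\zeta$ is non-null. If $B'\cap\{\zeta=\rho\}$ is non-null, we are done. Otherwise $\zeta=\theta<T$ on $B'$, so $B'\subset\{Y_\zeta>w_\zeta\}$. The property of $w$ then gives $Y_\rho>w_\rho\ge v_\rho$ on a non-null part of $B'$.
\end{proof}

In the parabolic interior we use the proposition in the following form.

\begin{corollary}\label{cor:touch}
Let Assumption \ref{ass} hold. Let $\vp\in C^{1,2}(\D)$ satisfy $\pm(\vp-u^\pm)\ge0$ on $\D$, with equality at $z_0=(t_0,x_0)\in\Di$. In case $(+)$, assume also that $\vp(z_0)>g(x_0)$. Put
\[
\vp_\eps(z):=\vp(z)\pm\eps\big(|z-z_0|^2-\eps^2\big).
\]
Then for every small $\eps>0$ there are $z_\eps\in B_{2\eps}(z_0)$ and $a_\eps\in U$ with $\pm\Lc^{a_\eps}\vp_\eps(z_\eps)>0$. For $u^+_{\unco}$ and $u^-_{\co}$, the value $a_\eps$ can be prescribed arbitrarily.
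\end{corollary}

\begin{proof}
For small $\eps$, the function $\psi=\vp_\eps$ and the set $V=B_{2\eps}(z_0)$ satisfy the first three hypotheses of Proposition \ref{prop:key}$(\pm)$; the behaviour at infinity follows from $\pm\vp\ge-M$. The conclusion of the proposition fails at $z_0$. So the hypothesis on $\Lc^a\psi$ fails.
\end{proof}

\section{Zero-sum Controller-Stopper Game}\label{sec:unco}

We can now prove Theorem 4.1 of \cite{BL}.

\begin{theorem}\label{thm:unco}
Let Assumption \ref{ass} hold. On $\Di$, the USC function $u^+_{\unco}$ is a viscosity sub-solution of
\[
\min\{\vp-g,\ -\partial_t\vp+\bH\vp\}\le0,
\]
and the LSC function $u^-_{\unco}$ is a viscosity super-solution of
\[
\min\{\vp-g,\ -\partial_t\vp+\bH^*\vp\}\ge0.
\]
At the terminal time, $u^\pm_{\unco}(T-,\cdot)=u^\pm_{\unco}(T,\cdot)=g$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Interior).} By Remark \ref{rem:time}, we may assume that test functions lie above or below the envelope on all of $\D$. Let $\vp$ touch $u^+_{\unco}$ from above at $z_0$, with $\vp(z_0)>g(x_0)$. Prescribe $a_\eps=a$ in Corollary \ref{cor:touch} and let $\eps\to0$. This gives $\Lc^a\vp(z_0)\ge0$ for every $a\in U$, which by \eqref{eq:HF} is the sub-solution inequality.

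Let $\vp$ touch $u^-_{\unco}$ from below at $z_0$. Then $\vp(z_0)\ge g(x_0)$ by Lemma \ref{lem:basic}, and $(-\partial_t\vp_\eps+\bH\vp_\eps)(z_\eps)>0$ by Corollary \ref{cor:touch}. As $\eps\to0$, the functions $\vp_\eps$ and their derivatives converge uniformly on compact sets. Hence $(-\partial_t\vp+\bH^*\vp)(z_0)\ge0$.

\textbf{Step 2 (Terminal time).} Fix $x_0\in\R^d$, $\eps>0$ and $a\in U$, and consider the usual barrier
\[
\psi(t,x):=g(x_0)+\eps+c|x-x_0|^2+k(T-t).
\]
Choose $c$ so large that $\psi(T,\cdot)\ge g$ on $\R^d$ and $\psi(T,x)>M$ for $|x-x_0|\ge1$. Then choose $k\ge0$ so large that $\Lc^a\psi\le0$ on $V:=[0,T]\times B_1(x_0)$. Proposition \ref{prop:key} gives $u^+_{\unco}\le\psi$. Since $g\le u^-_{\unco}\le u^+_{\unco}$ and $\eps$ is arbitrary, all four terminal values at $x_0$ equal $g(x_0)$.
\end{proof}

The next statement combines Corollaries 4.1 and 4.2 of \cite{BL}. Here and in Section \ref{sec:co}, $\bG$ is a real function of $(t,x,y,p,A,\vp)$, and $\bG\vp(z):=\bG(z,\vp(z),D\vp(z),D^2\vp(z),\vp)$.

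\begin{corollary}\label{cor:unco}
In addition to Assumption \ref{ass}, suppose that $\bH=\bH^*$ on $\{\bH<\infty\}$ and that
\[
\bH<\infty\implies\bG\le0,\qquad\bG<0\implies\bH<\infty.
\]
Then $u^+_{\unco}$ is a viscosity sub-solution and $u^-_{\unco}$ a viscosity super-solution of
\begin{equation}\label{eq:unco}
\min\big\{\vp-g,\ \max\{-\partial_t\vp+\bH\vp,\ \bG\vp\}\big\}=0\quad\text{on }\Di.
\end{equation}
If comparison holds for \eqref{eq:unco}, then $u_{\unco}=\bu_{\unco}$ is its only bounded continuous viscosity solution with terminal value $g$.
\end{corollary}

\begin{proof}
The inequality $-\partial_t\vp+\bH\vp\le0$ forces $\bH\vp<\infty$, and so $\bG\vp\le0$. This gives the sub-solution property. For the super-solution property, either $\bG\vp\ge0$, or $\bH\vp$ is finite and equals $\bH^*\vp$. Finally, comparison gives $u^+_{\unco}\le u^-_{\unco}$ as well as uniqueness, and Lemma \ref{lem:basic}(3) identifies the solution.
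\end{proof}

\section{Cooperative Controller-Stopper Game}\label{sec:co}

The following is Theorem 6.1 of \cite{BL}, with $u^+_{\co}(T,\cdot)$ in place of $u^+_{\co}(T-,\cdot)$ in the terminal condition.

\begin{theorem}\label{thm:co}
Let Assumption \ref{ass} hold. On $\Di$, the USC function $u^+_{\co}$ is a viscosity sub-solution of
\[
\min\{\vp-g,\ -\partial_t\vp+\bF_*\vp\}\le0,
\]
and the LSC function $u^-_{\co}$ is a viscosity super-solution of
\[
\min\{\vp-g,\ -\partial_t\vp+\bF\vp\}\ge0.
\]
At the terminal time,
\begin{equation}\label{eq:traces}
g\le u^-_{\co}(T-,\cdot)\le u^+_{\co}(T-,\cdot)\le u^+_{\co}(T,\cdot),
\end{equation}
and $u^+_{\co}(T,\cdot)$ is a USC viscosity sub-solution of
\begin{equation}\label{eq:terminal}
(\phi-g)\mathbf 1_{\{\bF_*\phi>-\infty\}}\le0\quad\text{on }\R^d.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1 (Interior).} We use Remark \ref{rem:time} and Corollary \ref{cor:touch} again. If $\vp$ touches $u^+_{\co}$ from above at $z_0$ and $\vp(z_0)>g(x_0)$, then $(-\partial_t\vp_\eps+\bF\vp_\eps)(z_\eps)<0$. In the limit, $(-\partial_t\vp+\bF_*\vp)(z_0)\le0$. If $\vp$ touches $u^-_{\co}$ from below at $z_0$, then $\vp(z_0)\ge g(x_0)$. Prescribing $a_\eps=a$ gives $\Lc^a\vp(z_0)\le0$ for every $a\in U$, that is, $(-\partial_t\vp+\bF\vp)(z_0)\ge0$.

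\textbf{Step 2 (Terminal time).} The inequalities \eqref{eq:traces} follow from Lemma \ref{lem:basic}(3) and the upper semi-continuity of $u^+_{\co}$. Let $\phi\in C^2(\R^d)$ touch $u^+_{\co}(T,\cdot)$ from above at $x_0$. Suppose that $\phi(x_0)>g(x_0)$ and $\bF_*\phi(T,x_0)>-c$ for some $c>0$. Put
\[
\phi_\eps(x):=\phi(x)+\eps\big(|x-x_0|^2-\eps^2\big),\qquad\psi^k(t,x):=\phi_\eps(x)+k(T-t).
\]
Fix $\eps$ so small that $\phi_\eps\ge g$ and $\bF\phi_\eps\ge-c$ on $V:=B_{2\eps}(T,x_0)$. For $k\ge c$ we then have $\psi^k\ge g$ and $\Lc^a\psi^k\le c-k\le0$ on $V$, for all $a\in U$. The sets $\{\psi^k\le u^+_{\co}\}$ are compact and decrease with $k$. Their intersection lies in $\{T\}\times\{|x-x_0|\le\eps\}\subset V$, so they lie in $V$ for large $k$. Proposition \ref{prop:key} now gives $u^+_{\co}(T,x_0)\le\psi^k(T,x_0)=\phi(x_0)-\eps^3$, a contradiction.
\end{proof}

Corollaries 6.1 and 6.2 of \cite{BL} take the following form.

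\begin{corollary}\label{cor:co}
In addition to Assumption \ref{ass}, suppose that $\bF=\bF_*$ on $\{\bF>-\infty\}$ and that $\bG$ is a USC function with
\[
\bF>-\infty\implies\bG\ge0,\qquad\bG>0\implies\bF>-\infty.
\]
Then $u^+_{\co}$ is a viscosity sub-solution and $u^-_{\co}$ a viscosity super-solution of
\begin{equation}\label{eq:co}
\min\{\vp-g,\ -\partial_t\vp+\bF\vp,\ \bG\vp\}=0\quad\text{on }\Di.
\end{equation}
\end{corollary}

\begin{proof}
If $\bG\vp>0$, then $\bF_*\vp=\bF\vp>-\infty$, which gives the sub-solution property. The inequality $-\partial_t\vp+\bF\vp\ge0$ forces $\bF\vp>-\infty$, and so $\bG\vp\ge0$.
\end{proof}

\begin{remark}\label{rem:min}
In \cite{BL}, the last two entries of \eqref{eq:co} are joined by a maximum. The super-solution property for that equation follows from ours, but the sub-solution property is false. For example, take $d=1$, $dX_s=ds$, $g=\arctan$ and $\bG\equiv1$. Then $u^+_{\co}(t,x)\ge g(x+T-t)>g(x)$ on $\Di$, while the maximum is at least $1$.
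\end{remark}

\begin{corollary}\label{cor:lift}
Under the hypotheses of Corollary \ref{cor:co}, suppose that comparison holds for
\begin{equation}\label{eq:lift}
\min\{\phi-g,\ \bG\phi\}=0\quad\text{on }\R^d.
\end{equation}
Then \eqref{eq:lift} has exactly one bounded continuous viscosity solution $\hat g$, and
\[
u^-_{\co}(T-,\cdot)=u^+_{\co}(T-,\cdot)=u^+_{\co}(T,\cdot)=\hat g.
\]
If comparison also holds for \eqref{eq:co}, then $u_{\co}=\bu_{\co}$, redefined as $\hat g$ on $\DT$, is the only bounded continuous viscosity solution of \eqref{eq:co} with terminal value $\hat g$.
\end{corollary}

\begin{proof}
Since $\bG\phi>0$ implies $\bF_*\phi>-\infty$, Theorem \ref{thm:co} shows that $u^+_{\co}(T,\cdot)$ is a sub-solution of \eqref{eq:lift}. The LSC function $\underline u:=u^-_{\co}(T-,\cdot)\ge g$ is a super-solution, by the following standard penalization (compare Step 4 in the proof of \cite[Theorem 3.1]{BS}).

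Let $\phi$ touch $\underline u$ from below at $x_0$. Put $\phi_\eps:=\phi-\eps|x-x_0|^2$ and $f:=u^-_{\co}-\phi_\eps$. Then $f$ is LSC and $f\ge\eps|x-x_0|^2-2M$. Choose $(s_n,y_n)\in\Di$ tending to $(T,x_0)$ with $f(s_n,y_n)\to0$, and let $(t_n,x_n)$ minimize
\[
f(t,x)+n\,\frac{(t-s_n)^2}{(T-s_n)^2}
\]
over $\D$. The minimum is at most $f(s_n,y_n)$. Hence $(x_n)$ is bounded, $\limsup_nf(t_n,x_n)\le0$, and $|t_n-s_n|=o(T-s_n)$. In particular $t_n\to T$, and $t_n<T$ for large $n$. Every limit point $x$ of $(x_n)$ satisfies $\eps|x-x_0|^2\le\underline u(x)-\phi_\eps(x)\le0$, so $x_n\to x_0$. Up to a function of $t$, $\phi_\eps$ touches $u^-_{\co}$ from below at $(t_n,x_n)$. Theorem \ref{thm:co} and Remark \ref{rem:time} give $\bF\phi_\eps(t_n,x_n)>-\infty$, and therefore $\bG\phi_\eps(t_n,x_n)\ge0$. Let $n\to\infty$ and then $\eps\to0$. As $\bG$ is USC, $\bG\phi(T,x_0)\ge0$.

Comparison for \eqref{eq:lift} now gives $u^+_{\co}(T,\cdot)\le\underline u$, and the first assertion follows from \eqref{eq:traces}. Redefined as $\hat g$ on $\DT$, the function $u^-_{\co}$ is still an LSC super-solution of \eqref{eq:co}. Comparing it with $u^+_{\co}$ and using Lemma \ref{lem:basic}(3) gives the second assertion.
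\end{proof}

\begin{remark}
The printed assertion, that $u^+_{\co}(T-,\cdot)$ is a sub-solution of \eqref{eq:terminal}, follows from Theorem \ref{thm:co} whenever $u^+_{\co}(T-,\cdot)=u^+_{\co}(T,\cdot)$. This is the case under the hypotheses of Corollary \ref{cor:lift}. It is also the case when $U$ is bounded: the barrier in Step 2 of the proof of Theorem \ref{thm:unco} then works for all $a\in U$ at once, so that $u^+_{\co}(T,\cdot)=g$. For the general case \cite{BL} refers to the proof of \cite[Theorem 4.1]{BLtarget}. That proof applies a Dini argument on a set that omits the time $T$ and is therefore not compact. The Appendix shows that the assertion itself can fail.
\end{remark}

\appendix
\section{A Counterexample at $T-$}

\begin{proposition}
There are data satisfying Assumption \ref{ass}, with $\beta_i=0$ and with $\mu,\sigma$ locally Lipschitz in all variables, for which $u^+_{\co}(T-,\cdot)$ is not a viscosity sub-solution of \eqref{eq:terminal}.
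\end{proposition}

Such data satisfy the hypotheses of \cite[Theorem 6.1]{BL}. Below, subscripts on $x$, $a$ and $p$ denote coordinates.

\begin{proof}
Take $d=4$, $T=1/4$ and $U=[0,\infty[^2\times\{0\}^2$. Write $r:=T-t$ and $\kappa(y):=y^+\wedge1$. Let $\ell(r):=\log\log(1/r)$ and $h(r):=-\ell'(r)=1/(r\log(1/r))$, with $\ell(0)=h(0)=+\infty$. Define
\[
\mu(t,x,a):=\big(a_1\wedge h(r),\ a_2,\ ra_2,\ 0\big),\qquad g(x):=\kappa(x_1-3)\,\kappa(x_3-4)\,\kappa(1-|x_2x_4|),
\]
and let $\sigma_{44}:=\kappa(x_1+x_2)$ be the only non-zero entry of $\sigma$. These data have the stated regularity, because $h(r)\to\infty$ as $r\to0$. We have $0\le g\le u^+_{\co}\le M=1$.

\textbf{Step 1: $u^+_{\co}(t,0)=1$ for all $t$.} By Lemma \ref{lem:basic}, it suffices to consider $w\in\bU^+_{\co}$ with $w\le1$. Definition \ref{def:super}, applied to $Y=\E[w_T\,|\,\Fc^t_\cdot]$, shows that
\begin{equation}\label{eq:mean}
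w(t,x)\ge\E[w(T,X_T)]\quad\text{for every }(t,x)\in\D\text{ and }\nu\in\Uc^t.
\end{equation}
Start at time $t<T$ from $\xi:=(4,0,0,0)$, use the control $(0,n,0,0)$, and stop at time $t+5/(rn)$. As $n\to\infty$, the stopped state tends in probability to $(4,5/r,5,0)$, where $g=1$. So $w(t,\xi)\ge\bu_{\co}(t,\xi)=1$, and $w(T,\xi)=1$ by continuity.

Next start from $(t,0)$ with $t<T$. Since $h$ is not integrable at $0$, some constant control $(a_1,0,0,0)$ brings the first coordinate to $4$ at time $T$, and then $\E|X_T-\xi|^2\le T-t$. Letting $t\uparrow T$ in \eqref{eq:mean} gives $w(T,0)=1$. Finally, the zero control keeps the state at the origin, so $w(t,0)\ge w(T,0)=1$.

\textbf{Step 2: $u^+_{\co}(T-,x)=0$ if $|x|<1$ and $x_1+x_2>0$.} Fix $\delta\in\,]0,1[$ and $\eps\in\,]0,T]$, and put $\eta:=4\eps^2$. Define continuous functions on $\D$ by
\begin{align*}
\pi&:=\max\Big\{0,\ \ \frac r\eps-1,\ \ 2-\frac{x_1+x_2}\delta,\ \ x_1-1+\ell(\eps)-\ell(r),\ \ x_3-2\eps x_2-2\Big\},\\
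\Phi&:=\Big(\frac\eta{r+\eta}\Big)^{\delta^2/2}\exp\Big(-\frac{x_4^2}{2(r+\eta)}\Big),\qquad w:=\min\{1,\ \pi+3\Phi\}.
\end{align*}
We claim that $w\in\bU^+_{\co}$. To check that $w\ge g$, we may assume that $\pi<1$ and $g>0$. Then $x_1>3$ gives $\ell(r)>\ell(\eps)+1$, so $r<\eps^2$. Also $x_3>4$ gives $2\eps x_2>1$, so $|x_4|<2\eps$. Hence $\Phi\ge(2e)^{-1/2}>1/3$ and $w=1$.

Along any trajectory, the first four entries of $\pi$ are non-increasing, and so is the fifth once $r\le2\eps$. Thus, as soon as $\pi_s<1$, the process $\pi_s$ is non-increasing and $\sigma_{44}$ stays in $[\delta,1]$. For such a volatility $\Phi$ is the standard Gaussian barrier:
\[
\Lc^a\Phi=\frac\Phi2\Big(\frac{\delta^2-\sigma_{44}^2}{r+\eta}+\frac{(\sigma_{44}^2-1)x_4^2}{(r+\eta)^2}\Big)\le0.
\]
Let $\tau\le\rho$ be stopping times. It\^o's formula and the concavity of $y\mapsto1\wedge y$ give $\E[w_\rho\,|\,\Fc^t_\tau]\le w_\tau$ on $\{\pi_\tau<1\}$. The same holds on the complement, where $w_\tau=1$. Therefore $\E[\mathbf 1_B(Y_\rho-w_\rho)]\ge\E[\mathbf 1_B(Y_\tau-w_\tau)]$ for every play and $B\in\Fc^t_\tau$, which proves the claim.

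If $r=\eps$, $|x|<1$ and $x_1+x_2\ge2\delta$, then $\pi=0$, and so $u^+_{\co}(T-\eps,x)\le3(4\eps)^{\delta^2/2}$. Letting $\eps\to0$ for each fixed $\delta$ completes this step.

\textbf{Step 3: a test function.} The function $\phi(x):=1-\frac12(x_1+x_2)+|x|^2$ is positive, and $\phi\ge1$ wherever $x_1+x_2\le0$ or $|x|\ge1$. By Steps 1 and 2, it touches $u^+_{\co}(T-,\cdot)$ from above at $0$. For $p$ near $D\phi(0)=(-\frac12,-\frac12,0,0)$, we have $p_1<0$ and $p_2+rp_3<0$. So the infimum defining $\bF$ is attained at $a=0$, and $\bF=-\frac12\kappa(x_1+x_2)^2A_{44}$ there. Hence $\bF_*\phi(T,0)=0>-\infty$, while $\phi(0)-g(0)=1>0$.
\end{proof}

\end{document}
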